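\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}

\title{On a Competitive Prophet Problem with Deferred Selections\\ and Arbitrarily Correlated Awards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $n$ awards are arbitrarily correlated and each must be accepted or lost on arrival, a decision maker may obtain only a $1/n$ fraction of their expected maximum. We show that this barrier disappears when the deadline is replaced by the competition it is meant to represent. We use the deferred-selection game of Ezra, Feldman and Kupfer with random tie-breaking, in which an award stays available until one of $k$ agents takes it. Our agents maximize expected value and share the same information, valuation and feasibility constraint. The values and the arrival order may have any known, finitely supported joint distribution.

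When each agent takes one award, she can guarantee a $\frac{1}{2k-1}$ fraction of the optimal offline welfare, and the worst-case price of anarchy is exactly $2-\frac1k$. We then treat agents who take many awards and have a monotone submodular valuation. The price of anarchy is $O(1)$ for cardinality, partition and matching constraints. More generally it is $O(d)$ when each award uses at most $d$ capacitated resources, and this is tight. For matroids of rank $r$ it is $O(\log r)$. No constant bound holds for matroids: graphic matroids admit Nash equilibria that lose a factor of $\Omega(\sqrt{\log r/\log\log r})$.
\end{abstract}

\section{Introduction}

In the prophet problem, $n$ awards with known distributions are revealed one by one, and a decision maker must accept or discard each of them on the spot. When the awards are independent she can obtain half of their expected maximum \cite{KS,SC}. The same ratio is achievable when she may accept any independent set of a matroid \cite{KW}.

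These results rely on independence. Under arbitrary correlations the best ratio is $1/n$ \cite{HK}. This is troubling for the standard applications, since the values of job candidates or of houses move together with the market.

\paragraph{Competing Agents.}
Ezra, Feldman and Kupfer \cite{EFK20} pointed out that the on-the-spot rule often stands for competitors who are left out of the model. They proposed a game with explicit competitors and no such rule: $k$ agents watch the same stream, and an award can be selected at any time until somebody receives it. They analyzed this game for a random arrival order and agents who want to outperform one another. Among the directions they left open are prophet settings, and agents who take several awards under a cardinality or matroid constraint.

Behind these directions is a basic question about their model. Which limitations of online selection are really caused by competition, and which are caused by the rule that stands for it? One result of \cite{EFK20} suggests that there is little difference: under ranked tie-breaking, the winning probabilities with deferred and immediate selections converge to each other as $k$ grows.

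We show that for correlated awards the difference is large. The on-the-spot rule acts like a competitor who takes everything. A real competitor has limited capacity, and knows no more about the future than the agent does. These two facts can replace independence.

\subsection{Our Results and Techniques}

Throughout, ties are broken uniformly at random, and the agents maximize expected value. They share the same information, valuation and constraint. The joint distribution of the values and the arrival order is known and has finite support, and is otherwise arbitrary. The benchmark $\OPT$ is the expected welfare of the best allocation to the $k$ agents in hindsight.

\subsubsection{A Single Award per Agent}

\begin{theorem*}[Theorem~\ref{thm:unit} and Example~\ref{ex:chain}]
If each agent may take one award, then she has a strategy that yields at least $\OPT/(2k-1)$, whatever the others do. The worst-case price of anarchy is exactly $2-1/k$.
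\end{theorem*}

With immediate selections, even cooperating agents may be limited to about $k/n$ of $\OPT$. The closest earlier guarantee is $\OPT/(2k)$ \cite{EFK21}. It needs no deferral, but it assumes independent awards.

Our strategy uses a price, which is an adaptive version of the static threshold of \cite{EFK21}. When a rival takes a cheap award, she leaves the game and the price rises. When she takes an expensive one the price falls, but the agent's chance of winning that award pays for the fall. A similar price gives $\OPT/(3k)$ for additive values under any cardinality constraint (Proposition~\ref{prop:capacity}).

\subsubsection{Multiple Awards per Agent}

In a \emph{$d$-packing constraint}, each award uses one unit of each of at most $d$ resources, and an agent has an integer capacity for each resource. This covers cardinality and partition constraints ($d=1$) and matchings ($d=2$). Our main result is the following.

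\begin{theorem*}[Theorem~\ref{thm:main}]
Let the valuation be monotone and submodular. Every agent can guarantee $\Omega(1/d)\cdot\OPT/k$ under a $d$-packing constraint, and $\Omega(1/\log (2r))\cdot\OPT/k$ under a matroid constraint of rank $r$. The price of anarchy is therefore $O(d)$ and $O(\log (2r))$, respectively.
\end{theorem*}

These bounds do not depend on $n$ or $k$, and they extend to intersections of matroids. The new difficulty is that the rivals see what the agent holds. They can go after an award exactly when she is unable to take it.

We therefore let the agent respond to the \emph{probability} that the rivals select each award in the current round. These probabilities do not depend on her realized holdings. The rivals' own constraints keep their sum inside $k$ times the feasibility polytope. Because selections can be deferred, she can also pursue an award in runs where the rivals are not yet pursuing it. She thus acts while the award is still likely to be available. What remains is to round a fractional point that grows over time. The proof ends with the minimax theorem, so it shows that the strategies exist but does not compute them efficiently.

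\subsubsection{Lower Bounds}

\begin{theorem*}[Theorem~\ref{thm:lower}]
Even for additive values, and for suitable $k$, there are Nash equilibria that lose a factor of $\Omega(d)$ under $d$-packing constraints, and a factor of $\Omega(\sqrt{\log r/\log\log r})$ under graphic matroids of rank at most $r$.
\end{theorem*}

So the bound for packing constraints is tight. For matroids the worst-case price of anarchy is $(\log r)^{\Theta(1)}$, and we do not determine the exponent. The equilibria in this theorem are sustained by threats, and we do not claim that they are subgame perfect.

\subsection{Related Work}

\paragraph{Competing Agents.}
Secretary games with immediate selections were studied by Immorlica, Kleinberg and Mahdian \cite{IKM} and by Karlin and Lei \cite{KL}. For deferred selections, \cite{EFK20} exhibits an equilibrium with a $1-1/k$ fraction of the optimal welfare. That result concerns random order and an ordinal objective, and is incomparable with ours. The same authors studied independent awards with immediate selections \cite{EFK21}, and again asked about deferred and multiple selections. Gensbittel, Pizarro and Renault \cite{GPR} characterized the subgame perfect payoffs of two agents who face i.i.d.\ awards with recall. In all of these papers an agent takes one award.

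\paragraph{Correlated Awards.}
Prophet inequalities for correlated awards restrict the dependence, for example to linear correlations \cite{ISW} or pairwise independence \cite{CGLW,DKP}. Recent work parameterizes it by a dependence graph \cite{CFJ} or by the number of components in a mixture \cite{AAI}. We leave the dependence unrestricted and change the reason for which awards disappear.

\paragraph{Rounding under Matroid Constraints.}
Our rounding rules are related to the online contention resolution schemes of Feldman, Svensson and Zenklusen \cite{FSZ}. We borrow their idea of protecting elements that are likely to be spanned by means of a nested family of sets. Their schemes know the fractional point in advance, and some such knowledge is needed for a constant ratio \cite{Fu}. Buchbinder, Naor, Ravi and Singh \cite{BNRS} round a point that grows online in a matroid polytope, with a logarithmic loss for their objective. We need a guarantee for every element at every time, and we prove it directly.

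\subsection{Paper's Structure}

Section~\ref{sec:model} defines the game. Sections~\ref{sec:unit} and~\ref{sec:multi} give the guarantees for a single award and for multiple awards. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:future} lists open problems.

\section{Model}\label{sec:model}

There is a set $E$ of $n$ awards and a downward-closed family $\F\subseteq 2^E$ of \emph{feasible} sets, which contains all singletons. A \emph{scenario} $\omega$ consists of an arrival order $e_1,\dots,e_n$ and a monotone submodular valuation $f:2^E\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$. The scenario is drawn from a known distribution with finite support. We write $v_e=f(\{e\})$, $A+e=A\cup\{e\}$ and $f(e\mid A)=f(A+e)-f(A)$.

There are $k\ge2$ agents and $N\ge 2n$ rounds. In round $t\le n$, award $e_t$ arrives and all agents learn $f$ on the subsets of $\{e_1,\dots,e_t\}$. An award is \emph{available} if it has arrived and has not been assigned. In every round the agents act simultaneously. An agent who holds the set $A$ either passes or selects one available award $e$ with $A+e\in\F$. Each selected award is assigned, irrevocably, to a uniformly random agent among those who selected it. The utility of an agent is $f$ of her final set, and the welfare is the sum of the utilities. As in \cite{EFK20}, play continues after the last arrival.

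A history consists of the information revealed and the assignments made so far. A pure strategy maps histories to actions, and agents may mix. Let
\[
\OPT(\omega)=\max\Big\{\sum_{j=1}^k f(O_j):\ O_1,\dots,O_k\in\F\text{ are disjoint}\Big\},\qquad \OPT=\E[\OPT(\omega)].
\]
Let $P(\F)$ be the convex hull of the indicator vectors of the feasible sets.

\paragraph{Equilibrium notions.}
\begin{itemize}
\item A strategy profile is a \emph{Nash equilibrium} (NE) if no agent can increase her expected utility by changing her strategy. The game is finite, so an NE exists. The \emph{price of anarchy} of an instance is $\OPT$ divided by the smallest expected welfare of an NE.
\item An agent can \emph{guarantee} $u$ if she has a strategy with expected utility at least $u$ against every profile of the other agents, whom we call her \emph{rivals}.
\end{itemize}
If every agent can guarantee $c\cdot\OPT/k$, then every NE has welfare at least $c\cdot\OPT$. In particular, so does every subgame perfect equilibrium.

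\paragraph{Responses.}
By the minimax theorem, an agent can guarantee $u$ if she has a response worth at least $u$ to every distribution over pure profiles of her rivals. This distribution is independent of the scenario.

Given such a distribution, her \emph{view} consists of the history and her own past coin flips. In a given round, let $n_e$ be the number of rivals who select $e$, and let $\mu_e=\E[n_e\mid\text{view}]$. Let $w_e$ be her conditional probability of winning $e$ if she selects it. Each rival selects at most one award, and Jensen's inequality applies to $w_e$, so
\begin{equation}\label{eq:jensen}
\sum_e\mu_e\le k-1,\qquad w_e=\E\Big[\frac1{1+n_e}\,\Big|\,\text{view}\Big]\ge\frac1{1+\mu_e}.
\end{equation}

\section{A Single Award per Agent}\label{sec:unit}

Let $\F$ consist of the sets of size at most one. These are the selection rules of \cite{EFK20}.

Consider an agent who has no award yet, after the arrival in the current round. Let $b$ be the number of rivals with no award. Let $S$ be the conditional expectation of the sum of the $k$ largest values among the unassigned awards, including those that have not arrived. (If fewer than $k$ are unassigned, we sum them all.) The strategy $\sigma$ is as follows.
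\begin{itemize}
\item Set the price $p=S/(k+b)$.
\item Among the $k$ best available awards, let $C$ be the set of those with $v_e\ge p$. Put $d_e=v_e-p$ and $\lambda=\frac1k\sum_{e\in C}d_e$.
\item If $C=\emptyset$, pass. Otherwise select $e\in C$ with probability proportional to $d_e+\lambda$, or uniformly if $\lambda=0$.
\end{itemize}

\begin{theorem}\label{thm:unit}
If each agent may take one award, then $\sigma$ guarantees $\OPT/(2k-1)$. Hence the price of anarchy is at most $2-1/k$.
\end{theorem}

\begin{proof}
Fix a pure profile of the rivals. Let $\Phi$ be the value of the agent's award if she has one, and the current price otherwise. In round $1$ we have $\E[\Phi]=\OPT/(2k-1)$. We show that $\Phi$ is a submartingale.

Fix a history in which she has no award. Suppose that she wins nothing in this round, and that the rivals receive the set $T$. Removing $T$ lowers the sum of the $k$ largest unassigned values by at most $\sum_{e\in T}v_e$. So the expected next price is at least
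\[
\frac{S-\sum_{e\in T}v_e}{k+b-|T|}
= p-\frac{\sum_{e\in T}(v_e-p)}{k+b-|T|}\ \ge\ p-\lambda .
\]
The inequality holds because $|T|\le b<k$, so the last numerator is at most $k\lambda$ and the denominator is at least $k$. If instead she wins $e$, then $\Phi$ increases by $d_e\ge0$. This settles the case $\lambda=0$.

Let $\lambda>0$, and put $z_e=d_e+\lambda$ and $Z=\sum_{e\in C}z_e=\lambda(k+|C|)$. If she selects $e$, she wins it with probability $1/(1+n_e)$. By the Cauchy--Schwarz inequality, the expected change in $\Phi$ is at least
\[
\sum_{e\in C}\frac{z_e}{Z}\cdot\frac{z_e}{1+n_e}-\lambda
\ \ge\ \frac{Z}{|C|+\sum_{e\in C}n_e}-\lambda\ \ge\ 0 .
\]

From round $n$ on, the best available award has value at least $S/k\ge p$. So she selects in every round, and some award is assigned, until she wins or no award is left. This takes at most $n$ rounds. If no award is left then $p=0$. Thus the final value of $\Phi$ is her utility.
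\end{proof}

The next example shows that the theorem is tight. It uses the classical martingale behind the $1/n$ barrier \cite{HK}.

\begin{example}\label{ex:chain}
Let $M$ be large and $X_1=1$. Let $X_{t+1}=MX_t$ with probability $1/M$, and $X_{t+1}=0$ otherwise. There are $2k-1$ awards, and the $t$-th has value $X_{\min(t,k)}$. The prophet can take the last $k$ awards if $X_k>0$, and the last positive award otherwise. Hence $\OPT\ge k+(k-1)(1-1/M)$.

Suppose that every agent with no award selects the newest one. Then each agent has expected utility $1$. If one agent deviates, each of the first $k-1$ awards is still assigned on arrival. She therefore gets at most $X_\tau$ for a stopping time $\tau\le k$, and $\E[X_\tau]=1$. So this profile is an NE with welfare $k$, and the price of anarchy tends to $2-1/k$ as $M\to\infty$.

For comparison, suppose that the awards are $X_1,\dots,X_n$ and selections must be immediate. Then the welfare of every profile is at most $k$, whereas $\OPT\ge n(1-1/M)$.
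\end{example}

The price argument extends to additive values under a cardinality constraint.

\begin{proposition}\label{prop:capacity}
If $f$ is additive and each agent may take at most $m$ awards, then every agent can guarantee $\OPT/(3k)$.
\end{proposition}

\begin{proof}
We describe a response to a given distribution over the rivals' profiles. Let $a$ be the agent's unused capacity, and let $c$ be the total unused capacity of all $k$ agents. Let $S$ be the conditional expectation of the sum of the $km$ largest unassigned values. Put $p=S/(2km+c)$, define $C$ and $d_e$ as before, and let $D=\sum_{e\in C}d_e$. If $a\ge1$ and $C\ne\emptyset$, she selects $e\in C$ with probability proportional to $1+\mu_e$. By \eqref{eq:jensen} she wins each $e\in C$ with probability at least $1/(2k)$.

Let $\Phi$ be the value she holds plus $ap$. Initially $\E[\Phi]=\OPT/(3k)$, and $\Phi$ is constant once $a=0$. Suppose that $a\ge1$. At most $k$ awards are assigned in a round. As above, whichever awards these are, the expected next price is at least $p-D/(2km)$. The change of price thus costs her at most $D/(2k)$. At the old price, winning $e$ adds $d_e$ to $\Phi$, and this contributes at least $D/(2k)$ in expectation. So $\Phi$ is a submartingale. From round $n$ on she selects until $a=0$ or no award is left, so $ap=0$ at the end.
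\end{proof}

\section{Multiple Awards per Agent}\label{sec:multi}

\begin{theorem}\label{thm:main}
For monotone submodular valuations, every agent can guarantee $\OPT/(\gamma k)$, and so the price of anarchy is at most $\gamma$, where
\begin{enumerate}
\item $\gamma=72d$ if $\F$ is a $d$-packing constraint;
\item $\gamma=2304\,\ell^2(\lfloor\log_2r\rfloor+1)$ if $\F$ is an intersection of $\ell\ge1$ matroids of rank at most $r$.
\end{enumerate}
\end{theorem}

We reduce the theorem to a problem that involves neither values nor rivals.

\begin{definition}
Let $\rho\in(0,1]$. Consider a fixed sequence $x_1,\dots,x_N\in\mathbb{R}_{\ge0}^E$, revealed one vector at a time, such that $\sum_ex_{t,e}\le1$ for all $t$ and $\sum_tx_t\in P(\F)$. A \emph{screening rule} maintains a set $I$, which is initially empty. Step $t$ has two parts.
\begin{enumerate}
\item The rule names a set $Q_t$ such that $I+e\in\F$ for all $e\in Q_t$. It may use the earlier steps and its own coin flips.
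\item At most one award is \emph{drawn}, independently of the past. Award $e$ is drawn with probability $\rho x_{t,e}$. The drawn award joins $I$ if it lies in $Q_t$.
\end{enumerate}
The rule has \emph{rate $\rho$} if $\Pr[e\in Q_t]\ge3/4$ for every such sequence, every $t$ and every $e\in E$.
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that $\F$ has a screening rule of rate $\rho$. For every distribution over the rivals' profiles, the agent has a response whose expected utility is at least $\rho\,\OPT(\omega)/(18k)$ in every scenario $\omega$.
\end{lemma}

\begin{proof}
Fix $\omega$. All probabilities below are over the rivals' profile, the tie-breaking and the agent's coin flips. Let $O_1,\dots,O_k$ be an optimal allocation for $\omega$, and let $O$ be its union. The agent knows $O$ from round $n$ on. We define her response round by round.

\emph{The input to the rule.}
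Let $y_{t,e}$ be the probability that at least one rival selects $e$ in round $t$. This probability is not conditioned on the play so far. It is determined by the rivals' distribution, the response in the earlier rounds, and the part of $\omega$ revealed by round $t$. So the agent can compute it in round $t$.

Let $z_{t,e}=y_{t,e}$, except that $z_{n+j,e_j}=1$ whenever $e_j\in O$. Then $z_{t,e}\le1$ and $\sum_ez_{t,e}\le k$. Put $x_t=z_t/(2k)$.

An award that a rival selects is assigned in that same round. Hence $\sum_ty_t$ is at most the expected indicator vector of the union of the $k$ final sets, and so it lies in $k\cdot P(\F)$. The indicator vector of $O$ lies there too. Therefore $\sum_tx_t\in P(\F)$. Given $\omega$, the sequence $(x_t)$ is deterministic, so it is a valid input.

\emph{The response.}
The agent runs the screening rule on this input. In round $t$ she chooses at most one of the following options, and passes if she chooses none.
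\begin{itemize}
\item For each available $e\in Q_t$, with probability $\rho x_{t,e}/w_e$ she selects $e$. If she wins it, she reports to the rule that $e$ was drawn.
\item For each other $e$, with probability $\rho x_{t,e}$ she passes and reports that $e$ was drawn.
\end{itemize}
By \eqref{eq:jensen}, these probabilities sum to at most
\[
\frac{\rho}{2k}\sum_ez_{t,e}(1+\mu_e)\le\frac{\rho}{2k}\,(k+k-1)\le1 .
\]
Conditioned on her view, each $e$ is reported with probability exactly $\rho x_{t,e}$. The rule therefore runs as in its definition. The set she holds is always contained in $I$, so her selections are feasible.

\emph{Early attempts are likely to be in time.}
Let $G_{t,e}$ be the event that $e\in Q_t$ and no rival selected $e$ before round $t$. For $e\in O$ define
\[
\theta_{t,e}=\min\Big\{z_{t,e},\ \Big(\tfrac14-\sum_{s<t}z_{s,e}\Big)^+\Big\}.
\]
Since $\sum_tz_{t,e}\ge1$, we have $\sum_t\theta_{t,e}=1/4$. If $\theta_{t,e}>0$, then $e$ has arrived by round $t$ and $\sum_{s<t}y_{s,e}<1/4$. In that case $\Pr[G_{t,e}]\ge3/4-1/4=1/2$. It follows that
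\[
\xi_e=4\sum_t\theta_{t,e}\one[G_{t,e}]\qquad\text{satisfies}\qquad 0\le\xi_e\le1,\quad\E[\xi_e]\ge\tfrac12 .
\]

\emph{The utility.}
Let $A_t$ be her set after round $t$, and let $A=A_N$. If $\theta_{t,e}>0$ and $G_{t,e}$ holds, then either $e$ is available or $e\in A_{t-1}$. In the second case $f(e\mid A_{t-1})=0$. Summing her expected gains over the rounds, and then using submodularity, we get
\begin{equation}\label{eq:gain}
\E[f(A)]\ge\frac{\rho}{2k}\sum_{e\in O}\sum_t\theta_{t,e}\,\E\big[\one[G_{t,e}]\,f(e\mid A_{t-1})\big]
\ge\frac{\rho}{8k}\,\E\Big[\sum_{e\in O}\xi_e\,f(e\mid A)\Big].
\end{equation}
Order each $O_j$, and let $u_e$ be the marginal value of $e\in O_j$ with respect to its predecessors in $O_j$. Then $u_e\ge0$ and $\sum_{e\in O}u_e=\OPT(\omega)$. For every $Y\subseteq O_j$,
\[
\sum_{e\in Y}f(e\mid A)\ge f(Y)-f(A)\ge\sum_{e\in Y}u_e-f(A).
\]
Apply this to $Y=\{e\in O_j:\xi_e>s\}$, integrate over $s\in[0,1]$, and sum over $j$. This gives $\sum_{e\in O}\xi_ef(e\mid A)\ge\sum_{e\in O}\xi_eu_e-kf(A)$. By \eqref{eq:gain},
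\[
\E[f(A)]\ge\frac{\rho}{8k}\Big(\frac{\OPT(\omega)}2-k\,\E[f(A)]\Big).
\]
The lemma follows, since $1+\rho/8\le9/8$.
\end{proof}

For matroids we use the following lemma. Its full proof is in Appendix~\ref{app:matroid}.

\begin{lemma}\label{lem:matroid}
Let $\F$ be a matroid of rank at most $r$, let $L=\lfloor\log_2r\rfloor+1$, and let $\varepsilon\in(0,1)$. For $\rho=\varepsilon^2/(8L)$ there is a screening rule with $\Pr[e\notin Q_t]\le\varepsilon$ for all inputs, all $t$ and all $e$.
\end{lemma}

\begin{proof}[Proof sketch]
Every award has one of $L$ levels. Every level has a set of fictitious draws, which are sampled faster than the real ones. An award is allowed if it is not spanned by $I$ together with the fictitious draws of its level. It moves up a level when it becomes too likely to be spanned. Whenever a real draw could lower the rank of a fixed set relative to $I$, a fictitious draw is much more likely to use up that opportunity. Consequently the ranks of the levels decrease geometrically, and $L$ levels suffice.
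\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} and the minimax theorem, it suffices to give a screening rule of rate $18/\gamma$.

For a $d$-packing constraint take $\rho=1/(4d)$ and $Q_t=\{e:I+e\in\F\}$. A resource of capacity $c$ is used by at most $\rho c$ drawn awards in expectation. By Markov's inequality it is exhausted with probability at most $\rho$. Hence $\Pr[e\notin Q_t]\le d\rho=1/4$.

For $\ell$ matroids take $\varepsilon=1/(4\ell)$, so that $\rho=1/(128\,\ell^2L)$. Run the rule of Lemma~\ref{lem:matroid} separately for each matroid, on the same draws. Let $Q_t$ be the intersection of the $\ell$ sets that these rules name. Then $I$ is contained in the set maintained by each of the rules, so $I+e\in\F$ for all $e\in Q_t$. A union bound gives $\Pr[e\notin Q_t]\le1/4$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
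The following instances exist, with additive values.
\begin{enumerate}
\item For every $d\ge2$, an instance with a $d$-packing constraint, $\Theta(d)$ agents, and price of anarchy at least $d/40$.
\item For every $k\ge6$, an instance with $k$ agents, a graphic matroid of rank $2^{O(k^2\log k)}$, and price of anarchy at least $k/192$.
\end{enumerate}
In particular, the worst-case price of anarchy for graphic matroids of rank at most $r$ is $\Omega(\sqrt{\log r/\log\log r})$.
\end{theorem}

\subsection{From Punishments to Equilibria}

A \emph{trap} is a maximal feasible set whose awards always have value zero. We call an additive instance \emph{$(W,g)$-hard} if it has the following properties.
\begin{enumerate}
\item The values sum to $W$ in every scenario, and $\OPT=W$.
\item The arrival order is fixed, and it starts with $k$ disjoint traps.
\item The rivals of any agent have a profile, called the \emph{punishment}, that holds her expected utility to at most $g$. Under this profile, every award of positive value is selected by some rival when it arrives.
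\end{enumerate}
The last property does not depend on the number of rounds after the last arrival. The next lemma follows the folk theorem for finitely repeated games of Beno\^it and Krishna \cite{BK}.

\begin{lemma}\label{lem:folk}
Let $\Gamma$ be $(W,g)$-hard and let $h=\lceil W/g\rceil$. There is an instance with price of anarchy at least $W/(4kg)$ whose constraint is the direct sum of at most $h+1$ copies of the constraint of $\Gamma$.
\end{lemma}

\begin{proof}
Let $\Gamma$ have $n$ awards, and play it with $(h+1)n$ rounds after the last arrival. This is a finite symmetric game, so it has an NE in which all agents have the same utility $u$ \cite[Theorem 2]{Nash}. If $u\le2g$, this instance proves the lemma. Assume that $u>2g$, and put $\Lambda=(W+hg)/(u-g)$.

Let $h+1$ independent copies of $\Gamma$ arrive one after another, followed by $(h+1)n$ further rounds. Multiply the values of the last copy by $\Lambda$. A set is feasible if its part in each copy is feasible.

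Consider the following profile. In each of the first $h$ copies, agent $i$ selects the awards of the $i$-th trap as they arrive, and otherwise passes. In the last copy the agents play the above NE. Suppose that an assignment during the first $h$ copies departs from this plan. At the first such round, the agents blame the agent who received an unplanned award. If there is none, they blame the agent who did not receive her planned award. The other agents then punish her in every later copy. Under a unilateral deviation, the blamed agent is the deviator.

A deviator who is never blamed holds a trap in each of the first $h$ copies, so she expects at most $\Lambda u$. A deviator who is blamed during some copy holds a trap in every earlier copy. She gets at most $W$ from the current copy, so she expects at most $W+(h-1)g+\Lambda g\le\Lambda u$ in total. The profile is therefore an NE. Its welfare is $k\Lambda u\le2k(W+hg)\le4khg$, while the optimum is at least $hW$.
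\end{proof}

\subsection{Packing Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
We use the affine plane, a standard source of hard packing instances. Take a prime $q\in[d/2,d]$ and let $k=2q+1$. The resources are the points of $\mathbb{F}_q^2$, each with capacity one. The awards are lines. First come $k$ copies of one vertical line, with value $0$. Then come the $q^2$ non-vertical lines, with value $1$. Each copy of the vertical line is a trap. Two distinct non-vertical lines are disjoint exactly when they have the same slope, so $\OPT=W=q^2$.

In the punishment, $q$ rivals are given one slope each, and they select all lines of their slope on arrival. The other $q$ rivals wait until the agent wins a non-vertical line. They then select all later lines of the same slope on arrival. She wins each of these at most $q-1$ lines with probability at most $1/q$, and no other line is feasible for her. So we may take $g=2$. Lemma~\ref{lem:folk} gives a price of anarchy of at least $q^2/(8(2q+1))\ge q/20\ge d/40$.
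\end{proof}

\subsection{Graphic Matroids}

In a matroid, one award cannot commit an agent in this way. Instead, the next instance makes the agent connect vertices that later turn out to be scarce, while her rivals avoid doing so.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $q=\lfloor k/3\rfloor\ge k/4$ and $T=q^2$.

\emph{The graph.}
A \emph{word} is an element $u$ of $(\mathbb{Z}_q\times\mathbb{Z}_q)^T$. An \emph{$i$-line} is a set of $q^2$ words that agree outside coordinate $i$. The vertices are the words, together with a \emph{center} $(J,s)$ for every $i\in[T]$, every $i$-line $J$ and every $s\in\mathbb{Z}_q$. This center has an edge to each $u\in J$. The edge belongs to \emph{phase} $i$, and its \emph{class} is the first component of $u_i$.

The awards are the edges, and the feasible sets are the forests. First come $k$ traps, each a parallel copy of a spanning forest. Then come phases $1,\dots,T$, each in a fixed order.

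\emph{The values.}
Draw independent uniformly random maps $\pi_1,\dots,\pi_T:\mathbb{Z}_q\to\mathbb{Z}_q$. A word $u$ is \emph{$i$-alive} if $u_j$ has the form $(c,\pi_j(c))$ for every $j\le i$. A phase-$i$ edge at $u$ has value $q^{i-T}$ if $u$ is $(i-1)$-alive, and value $0$ otherwise. Thus the play up to the end of phase $i$ is independent of $\pi_i,\dots,\pi_T$.

All $q^2$ phase edges at a center have the same value, which we call the value of the center. Phase $i$ has $q\cdot q^{i-1}\cdot q^{2(T-i)}=q^{2T-i}$ centers of positive value. So the values of all centers sum to $Tq^T$, and the values of all edges sum to $W=Tq^{T+2}$. From now on we consider only edges of positive value.

\emph{The punishment.}
There are $q$ \emph{collectors}, indexed by $j\in\mathbb{Z}_q$. At each center $(J,s)$, collector $j$ selects the edges of class $j+s$ on arrival.

We claim that after phase $i$, the edges designated for collector $j$ form a forest with at most one $i$-alive word in each component. This holds for $i=0$. In phase $i$, each $(i-1)$-alive word receives exactly one designated edge, which leads to a new center. By induction, the words joined to new centers all lie in different components, so no cycle forms. The $q$ words joined to one center differ only in the second component of coordinate $i$, so exactly one of them is $i$-alive. This proves the claim. The collectors' selections are therefore feasible. Their $q$ forests partition the edges, so $\OPT=W$.

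There are also $2q-1$ \emph{blockers}, and any remaining rivals pass. Suppose that the agent has won an edge at some center, and call the first such edge her \emph{anchor} there. Every later edge at this center with the anchor's class is selected on arrival by all blockers who hold no edge at this center. There are at most $q-1$ such edges, so at least $q$ blockers select each of them. A blocker holds at most one edge at each center, so her set is a forest.

\emph{The agent's utility.}
Her anchors are worth at most $Tq^T$ in total. At each center she wins, in expectation, at most one further edge of the anchor's class. These edges contribute at most $Tq^T$ more.

Call her remaining edges \emph{crossing}. With a crossing edge of phase $i$ at the word $u$, associate the pair $\{u,u'\}$, where $u'$ is the word of the anchor at the same center. Both words are $(i-1)$-alive. They agree outside coordinate $i$, and the first components of $u_i$ and $u'_i$ differ. Given the play up to the end of phase $i$, the probability that both are $T$-alive is therefore $q^{-2}\cdot q^{-(T-i)}$. This is the value of the edge divided by $q^2$.

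In a forest that contains edges $zu'$ and $zu$, replacing $zu$ by $u'u$ leaves a forest. Doing so for every crossing edge shows that the associated pairs form a forest on the words. There are exactly $q^T$ words that are $T$-alive, so fewer than $q^T$ pairs consist of two such words. Taking expectations, her crossing edges are worth at most $q^2\cdot q^T=Tq^T$.

The instance is thus $(W,g)$-hard with $g=3Tq^T$. Lemma~\ref{lem:folk} gives a price of anarchy of at least $q^2/(12k)\ge k/192$. The resulting graph consists of $O(q^2)$ copies of a graph with at most $(T+1)q^{2T}$ vertices, so its rank is $2^{O(k^2\log k)}$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:future}

Under immediate selections, correlation among the awards can cost a factor that is linear in their number. When awards are lost only to equally informed and equally constrained rivals, the loss depends on the constraint alone. It is below $2$ for a single award, constant for capacities and matchings, and at most logarithmic in the rank for matroids. Our guarantees hold against arbitrary behavior of the rivals. They therefore also apply when the agents have different publicly observed valuations, with each agent's benchmark computed from her own valuation.

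Several questions remain open.
\begin{itemize}
\item What is the exact price of anarchy for cardinality constraints? For additive values, the worst case over all capacities lies between $2-1/k$ and $3$.
\item Do the bounds of Theorem~\ref{thm:lower} hold for subgame perfect equilibria, or for the best equilibrium?
\item Is the price of anarchy bounded for two agents under an arbitrary matroid? Our lower bound uses a growing number of agents.
\item What happens with multiple awards under ranked tie-breaking, or when agents have private information about future awards?
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{AAI} A. AmaniHamedani, A. Aouad, S. I\c{s}{\i}k, T. Kesselheim and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829, 2026.
\bibitem{BK} J.-P. Beno\^it and V. Krishna. Nash equilibria of finitely repeated games. \emph{International Journal of Game Theory} 16, 1987.
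\bibitem{BNRS} N. Buchbinder, J. Naor, R. Ravi and M. Singh. Approximation algorithms for online weighted rank function maximization under matroid constraints. ICALP 2012. arXiv:1205.1477.
\bibitem{CGLW} I. Caragiannis, N. Gravin, P. Lu and Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. WINE 2021.
\bibitem{CFJ} J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.
\bibitem{DKP} S. Dughmi, Y. H. Kalayci and N. Patel. Limitations of stochastic selection problems with pairwise independent priors. STOC 2024.
\bibitem{EFK20} T. Ezra, M. Feldman and R. Kupfer. On a competitive secretary problem with deferred selections. IJCAI 2021. arXiv:2007.07216.
\bibitem{EFK21} T. Ezra, M. Feldman and R. Kupfer. Prophet inequality with competing agents. SAGT 2021. arXiv:2107.00357.
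\bibitem{FSZ} M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. SODA 2016. arXiv:1508.00142.
\bibitem{Fu} H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu and Q. Zhang. Oblivious online contention resolution schemes. arXiv:2111.10607, 2021.
\bibitem{GPR} F. Gensbittel, D. Pizarro and J. Renault. Competition and recall in selection problems. arXiv:2108.04501, 2021.
\bibitem{HK} T. P. Hill and R. P. Kertz. A survey of prophet inequalities in optimal stopping theory. \emph{Contemporary Mathematics} 125, 1992.
\bibitem{IKM} N. Immorlica, R. Kleinberg and M. Mahdian. Secretary problems with competing employers. WINE 2006.
\bibitem{ISW} N. Immorlica, S. Singla and B. Waggoner. Prophet inequalities with linear correlations and augmentations. EC 2020.
\bibitem{KL} A. Karlin and E. Lei. On a competitive secretary problem. AAAI 2015.
\bibitem{KW} R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. STOC 2012.
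\bibitem{KS} U. Krengel and L. Sucheston. On semiamarts, amarts, and processes with finite value. \emph{Advances in Probability} 4, 1978.
\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Annals of Mathematics} 54, 1951.
\bibitem{SC} E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability} 12, 1984.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:matroid}}\label{app:matroid}

Let $\rk$ be the rank function, and write $\rk(U\mid Y)=\rk(U\cup Y)-\rk(Y)$. By submodularity, this quantity does not increase when $Y$ grows. Put $\alpha=\varepsilon/4$, so that $\rho L/\alpha=\varepsilon/2$.

\paragraph{The rule.}
Besides $I$, the rule maintains sets $B_1,\dots,B_L$ of fictitious draws, which are initially empty. At the start of step $t$ define
\[
E_j^t=\big\{e\in E:\ \Pr[e\in\spn(I\cup B_i)]>\varepsilon\text{ for all }1\le i<j\big\},\qquad j=1,\dots,L+1 .
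\]
The probabilities are over all earlier draws, so these sets are determined by $x_1,\dots,x_{t-1}$. They are nested, and $E_1^t=E$. They grow with $t$, because $I$ and the sets $B_i$ only grow. We show below that $E_{L+1}^t=\emptyset$.

The \emph{level} $j_t(e)$ of $e$ is the largest $j$ with $e\in E_j^t$. The rule names
\[
Q_t=\big\{e:\ e\notin\spn(I\cup B_{j_t(e)})\big\}.
\]
Then $I+e$ is independent for every $e\in Q_t$. By the definition of the level, $\Pr[e\notin Q_t]\le\varepsilon$.

In step $t$ the rule also makes an independent fictitious draw of at most one award. It picks $e$ with probability $\alpha x_{t,e}$, and adds it to $B_{j_t(e)}$.

It remains to prove that $E_{L+1}^t=\emptyset$. We use induction on $t$, so the first $t-1$ steps are well defined.

\paragraph{The set $I$ costs a fixed set little rank.}
Fix an independent set $U$. We claim that at the start of step $t$,
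\begin{equation}\label{eq:damage}
\E\big[\,|U|-\rk(U\mid I)\,\big]\le\frac{\varepsilon}{2}\,|U| .
\end{equation}
For $s<t$ let $K_s=Q_s\cap\spn(U\cup I)$, evaluated at the start of step $s$. Put $\kappa=\sum_{s<t}\E\big[\sum_{e\in K_s}x_{s,e}\big]$.

Adding $e\in Q_s$ to $I$ raises $\rk(I)$ by one. It therefore lowers $\rk(U\mid I)$ by one if $e\in K_s$, and leaves it unchanged otherwise. So the left side of \eqref{eq:damage} equals $\rho\kappa$.

Now consider $R=\sum_{j=1}^L\rk(U\mid I\cup B_j)$. It starts at $L|U|$, never increases, and is nonnegative. Within a step, process the fictitious draw before the real one. Suppose that the fictitious draw of step $s$ is some $e\in K_s$, and let $j=j_s(e)$. Then $e\notin\spn(I\cup B_j)$ and $e\in\spn(U\cup I\cup B_j)$. So adding $e$ to $B_j$ lowers $R$ by one. Hence $\alpha\kappa\le L|U|$, which gives \eqref{eq:damage}.

\paragraph{The ranks of the levels halve.}
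Fix $j\le L$, and let $U$ be a basis of the deterministic set $E_{j+1}^t$. Each element of $U$ lies in $\spn(I\cup B_j)$ with probability more than $\varepsilon$. On the other hand, in every outcome,
\[
|U\cap\spn(I\cup B_j)|\ \le\ |U|-\rk(U\mid I\cup B_j)\ \le\ |U|-\rk(U\mid I)+|B_j| .
\]
An award that was added to $B_j$ in a step $s<t$ lies in $E_j^s\subseteq E_j^t$. Since $\sum_sx_s\in P(\F)$, this gives $\E|B_j|\le\alpha\,\rk(E_j^t)$. Taking expectations and using \eqref{eq:damage},
\[
\varepsilon|U|\le\frac\varepsilon2\,|U|+\frac\varepsilon4\,\rk(E_j^t).
\]
Thus $\rk(E_{j+1}^t)\le\rk(E_j^t)/2$, and so $\rk(E_{L+1}^t)\le r/2^L<1$. All singletons are feasible, so $E_{L+1}^t=\emptyset$. \qed

\end{document}
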